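# Long-Horizon Minimax Regret for a Typical Target Market in Joint Assortment-Pricing, and the Cost of Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Chen and Zhang (2026) consider a seller who learns assortments and prices in a target market with help from $H$ source markets. The markets' $2d$ logit coefficients agree outside one unknown set of size $s$, and the stated minimax regret is $d\sqrt{T/(1+H)}+s\sqrt T$. We study when this rate can be attained and how far it can be improved. We assume a fixed assortment capacity, uniformly randomized sources, and a consistent version of their regularity conditions. Rates hold up to logarithms for $T\gtrsim d^{10}$.

For a worst-case target, no policy attains the stated rate when $s\ll d$ and $H\gg d/s$. For a *typical* target, chosen uniformly among the $H+1$ markets, it is attainable for every catalog size and optimal for exponentially large catalogs. For polynomial catalogs with at least order $d\log(dT)$ products, and $s\le d^{1/4}$, the optimal typical regret is $\sqrt{T\min\{d,\,s+sd/H\}}$.

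These rates require comparing the sources with one another. If $T\gtrsim Hd^4$, every policy that pools them, including the one proposed by those authors, has typical regret $\Omega(\sqrt{sdT})$ on some large-catalog instance and $\Omega(\sqrt{dT})$ on some polynomial-catalog instance. The latter is the rate with no sources at all, and it holds already for $s=1$.

## 1 Introduction

A chain that opens a store in a new city already has sales records from its other stores. These records carry two kinds of information. Their average shows what customers tend to like. Their differences show which tastes vary from place to place, and hence where the new store should experiment. A method that merges the records keeps the first kind and can lose the second.

Chen, Chen and Zhang (2026), CCZ below, formalize transfer for joint assortment-pricing under multinomial logit (MNL) demand. In their model all markets differ inside one *common* set of $s$ coefficients. Their policy, TJAP, pools the sources and then makes a sparse correction from target data. They state that its regret is of order

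$$d\sqrt{T/(1+H)}+s\sqrt T \tag{1}$$

up to logarithms, and that this is minimax optimal. A pooled estimate, however, does not say where the common set lies. We therefore ask:

> *What does a seller gain by comparing the source markets with one another?*

### Typical Targets

In the worst case the comparison reveals nothing, because the sources may be identical while the target alone deviates. But one coefficient can single out only a few markets in this way. This suggests averaging the regret over which of the $H+1$ markets is the target. We call this average the *typical regret*. The market parameters remain arbitrary, so the criterion covers markets drawn independently from any unknown population.

### Contributions

The table gives minimax rates under Assumptions 1–4, up to logarithms, for fixed capacity and $T\gtrsim d^{10}$. A *large* catalog has $N\gtrsim d2^d\log T$ products. A *polynomial* catalog has $d\log(dT)\lesssim N\le \mathrm{poly}(d,T)$.

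| Criterion | Large catalog | Polynomial catalog |
|---|---|---|
| Typical target | $d\sqrt{T/H}+s\sqrt T$ | $\sqrt{T\min\{d,\,s+sd/H\}}$, attained for $s\le d^{1/4}$ |
| Typical target, pooling policies, $T\gtrsim Hd^4$ | at least $d\sqrt{T/H}+\sqrt{sdT}$ | $\sqrt{dT}$ |
| Worst-case target | $d\sqrt{T/H}+\sqrt{sdT}$ | $\sqrt{dT}$ |

**First**, we show that (1) is the best typical-regret guarantee that holds for all catalog sizes. Our policy attains it with no minimum size for the shifts and no diversity condition on the products it offers. As a worst-case guarantee, (1) is too small by a factor as large as $\sqrt{d/s}$.

**Second**, we find a different rate for polynomial catalogs. There $H$ sources act like only $H/s$, and order $s$ sources give no gain beyond logarithms.

**Third**, we prove that pooling policies obey the worst-case lower bounds even on a typical target. The loss cannot be repaired by a better correction step or better exploration.

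The results are statistical. We do not claim that our policy is computationally efficient.

### 1.1 Related Work and Our Distinction

**Assortment and pricing under MNL demand.** For one market, Erginbas et al. (2025) obtain regret of order $d\sqrt T$ at fixed capacity, and Zhang et al. (2026) obtain $\sqrt{dT\log N}$. Bekci et al. (2026) study offline shrinkage across stores whose parameters lie in a Euclidean ball. CCZ is the closest work.

**Transfer across tasks.** Pooling followed by a sparse correction goes back to Bastani (2021) and Li, Cai and Li (2022). Xu and Bastani (2025) and Huang et al. (2025) compare per-task estimates coordinate by coordinate, with bandit guarantees that rely on covariate diversity. Schur et al. (2023) learn a support from earlier tasks under a minimum-signal condition. Duong et al. (2024, 2026) learn a shared subspace without task diversity and sum the regret over tasks. Hanneke and Kpotufe (2022) show that pooling can be suboptimal in multitask classification.

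**Sparse bandits.** The worst-case rate $\sqrt{sdT}$ is familiar from sparse linear bandits (Abbasi-Yadkori et al. 2012; Lattimore and Szepesvári 2020, Chapter 24), and the last row of the table serves mainly as a benchmark. Our hard instances combine the block construction in that chapter with the informative but costly actions of Hao et al. (2020). One lower bound also uses the favored-arm argument of Lattimore (2015).

**Our distinction.** To our knowledge, the typical-target rates and the separation from pooling are new. The main difficulty is that the sources reveal the common set only in part. They miss coefficients that vary slightly in many markets, and coefficients that vary greatly in the target alone. The policy must absorb both kinds of error without knowing which has occurred.

**Organization.** Section 2 defines the problem and Section 3 the policy. Section 4 states the theorems, Section 5 gives the key lemmas, and Section 6 concludes. The appendices complete the proofs.

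## 2 The Multi-Market Assortment-Pricing Problem

### 2.1 Choice Model and Revenue

Market $0$ is the target and markets $1,\dots,H$ are sources, with $H\ge1$. In each period every market draws a catalog $X=(x_1,\dots,x_N)$ of vectors in $\mathbb R^d$. An action $a$ consists of an assortment $S\subseteq[N]$ with $|S|\le K\le N$ and prices $p_i\in[0,\bar P]$.

Put $z_i=(x_i,-p_ix_i)\in\mathbb R^{2d}$. In a market with parameter $\nu=(\theta,\gamma)$, the utilities, purchase probabilities and expected revenue are

$$v_i=\langle z_i,\nu\rangle,\qquad q_i=\frac{e^{v_i}}{1+\sum_{j\in S}e^{v_j}},\qquad R(X,a)=\sum_{i\in S}p_iq_i .$$

Since $\partial R/\partial v_i=q_i(p_i-R)$, revenue is $\bar P$-Lipschitz in the sup norm of the utilities.

### 2.2 Regret and Pooling Policies

The seller observes the target catalog, acts, and sees the purchase. She then receives one *record* from each source, consisting of its catalog, action and purchase. The regret is

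$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big[\max_aR(X_t,a)-R(X_t,a_t)\Big],$$

with revenues computed under $\nu^{(0)}$. The *typical regret* $\overline{\mathrm{Reg}}$ is the average of $\mathrm{Reg}$ over all relabelings of $\nu^{(0)},\dots,\nu^{(H)}$.

A *pooling policy* is one that can be run when each period's $H$ records arrive in a fresh uniformly random order. TJAP (Algorithm 1 of CCZ) is a pooling policy, because it uses the sources only through their summed log-likelihood and summed Fisher information.

### 2.3 Cross-Market Heterogeneity

**Assumption 1 (Common support).** The vectors $\nu^{(0)},\dots,\nu^{(H)}$ agree outside an unknown set $\mathcal S_*\subseteq[2d]$ with $|\mathcal S_*|\le s$.

This is CCZ's heterogeneity assumption, with $s$ for their $s_0$. Throughout, $d\ge8$ and $1\le s\le d-2$.

## 3 Algorithmic Framework: Dispersion-Guided Transfer

Dispersion-Guided Transfer (DGT) has tuning parameters $\rho\in[s,2d]$, $\Gamma\ge1$ and $L\ge\log(dT)$, and uses sufficiently large constants $C_0,\dots,C_3$. It uses only the first $d^2$ sources if there are more. In describing and analyzing it we therefore take $H\le d^2$.

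Let $n_0=2\lceil C_0d^5L^2\rceil$. Episode $m=0,1,\dots$ has length $n=2^mn_0$. Its first $n_0$ periods use the *uniform action*: a uniformly random $K$-subset with independent uniform prices. Each episode ends by producing a utility predictor $\hat v$, and episode $0$ produces $\hat v\equiv0$. Later episodes have three steps.

### 3.1 Locating the Shifted Coordinates

Split each source's data from the previous episode into two halves. Compute their maximum likelihood estimates (MLEs) $\nu'_h$ and $\nu''_h$, and let $\bar\nu'$ and $\bar\nu''$ be the averages over sources. An MLE is set to zero if it does not exist uniquely. Define

$$Z_j=\frac1H\sum_{h=1}^H(\nu'_{hj}-\bar\nu'_j)(\nu''_{hj}-\bar\nu''_j),\qquad \tau=\frac{C_1L}{n\sqrt H},\qquad \widehat{\mathcal S}=\{j:Z_j>\tau\}.$$

If $|\widehat{\mathcal S}|>s$, reset it to $\emptyset$. Let $\Pi$ be the projection onto the coordinates *outside* $\widehat{\mathcal S}$.

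### 3.2 Decision Rule

Let $G_t$ be the sum of $zz^\top$ over the vectors offered in the target earlier in this episode. With $\bar d=(1+\bar P^2)d$ and $\lambda=nd/\rho$, set

$$B_t=\bar dI+G_t,\qquad A_t=B_t+\lambda\Pi .$$

Let $\widehat R$ be the revenue computed from the previous episode's predictor. After the uniform periods, DGT maximizes $\widehat R(X_t,a)+b_t(X_t,a)$, where

$$b_t(X,a)=\Gamma\sqrt n\,\max_{i\in S}\Big\{\frac{\|z_i\|^2_{A_t^{-1}}}{\rho}+\frac{\|z_i\|^2_{B_t^{-1}}}{d}\Big\}$$

and the empty assortment has bonus zero. The first term explores mainly the flagged coordinates. The second explores all coordinates at a lower intensity, in case the sources have missed one. Actions do not depend on purchases made in the current episode.

### 3.3 Estimation

At the end of the episode, let $G,A,B$ be the final matrices. From this episode's data compute the target MLE $\tilde\nu$ and the average $\hat\nu^{\rm ag}$ of the $H$ source MLEs. Define a positive semidefinite matrix $Q$ by

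$$\|r\|_Q^2=\min_w\big\{\|w\|_B^2+n\|\Pi(r-w)\|_2^2\big\}. \tag{2}$$

Taking $w=r$ and $w=0$ shows that $Q\preceq B$ and $Q\preceq n\Pi$. Compute

$$\hat\delta\in\arg\min_\delta\big\{\|\tilde\nu-\hat\nu^{\rm ag}-\delta\|_Q^2+C_2L\|\delta\|_0\big\},\qquad \hat\nu=A^{-1}\big(B\tilde\nu+\lambda\Pi(\hat\nu^{\rm ag}+\hat\delta)\big),$$

and output $\hat v(z)=\langle z,\hat\nu\rangle$. Profiling out a dense component before fitting a sparse one, as (2) does, follows Chernozhukov et al. (2017).

*Clipped DGT* sets $\hat\delta=0$ instead. Its output is the point nearest to $\langle z,\hat\nu\rangle$ in the interval $\langle z,\tilde\nu\rangle\pm C_3\sqrt L\|z\|_{B^{-1}}$.

## 4 Theoretical Results and Insights

**Assumption 2 (Covariates).** Feature vectors are i.i.d. across products, periods and markets, from an unknown law with $\|x\|_\infty\le1$ and $C_{\min}I\preceq\mathbb E\,xx^\top\preceq C_{\max}I$.

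**Assumption 3 (Parameters).** For all markets, feasible features and prices, $\|\nu^{(h)}\|_2\le1$, $\langle x,\gamma^{(h)}\rangle\ge L_0$ and $|\langle z,\nu^{(h)}\rangle|\le\bar v$.

**Assumption 4 (Source design).** Every source takes the uniform action, independently in each period.

We fix positive constants $K,\bar P,C_{\min},C_{\max},L_0,\bar v$, with $C_{\min},L_0\le\frac12$, $C_{\max}\ge1$ and $\bar v\ge1+\bar P/2$. The symbols $c,C$ denote positive constants that depend only on these. All theorems use Assumptions 1–4.

These conditions differ from CCZ's in three places.

- CCZ also require $\mathbb Ex=0$, which contradicts $\langle x,\gamma\rangle\ge L_0$. We drop it. In our hard instances every feature except an intercept has mean zero.
- They bound choice probabilities below by $\kappa$ on a Euclidean ball of radius $r$ around $\nu^{(0)}$. Since $\mathbb E\|x\|_2^2\ge C_{\min}d$, the numbers $\kappa$ and $r$ cannot both be independent of $d$. We bound only the true utilities, and we read (1) as a claim with dimension-free constants.
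- They leave the source policies unspecified. Some condition is needed, since sources that offer nothing provide no information.

### 4.1 Statistical Error

**Theorem 1 (Prediction error).** Let $H\le d^2$. For each episode $m\ge1$ of DGT there is a number $\chi$, determined by the labeled market parameters, such that with probability at least $1-C/T$,

$$|\langle z,\hat\nu-\nu^{(0)}\rangle|\le C\sqrt{L\rho+d\chi/\rho}\;\|z\|_{A^{-1}}+\sqrt\chi\,\|z\|_{B^{-1}}\quad\text{for all }z .$$

For every labeling, $\chi\le CL(s+d/H)$. On average over labelings, $\chi\le CL(s/\sqrt H+d/H)$.

The number $\chi$ measures what the sources leave undetermined outside the flagged set. For a typical target, the contribution of the shift falls from $s$ to $s/\sqrt H$.

### 4.2 Regret Upper Bounds

**Theorem 2 (Upper bounds).** Each bound below holds on every instance, up to an additive term $Cd^5L^3$.

1. With $L=\log(dT)$ and $\rho=\Gamma=s+d/\sqrt H$, DGT satisfies, for every $N$,
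$$\overline{\mathrm{Reg}}\le CL\big(d\sqrt{T/H}+s\sqrt T\big).$$
2. Let $s\le d^{1/4}$. With $L=\log(dTN)$, $\rho=s$ and $\Gamma^2=\min\{d,s+sd/H\}$, clipped DGT satisfies
$$\overline{\mathrm{Reg}}\le CL\sqrt{T\min\{d,\,s+sd/H\}}.$$
3. With $L=\log(dT)$ and $\rho=\Gamma=\sqrt{sd}+d/\sqrt H$, DGT satisfies $\mathrm{Reg}\le CL(d\sqrt{T/H}+\sqrt{sdT})$. With $L=\log(dTN)$, a variant that ignores the sources satisfies $\mathrm{Reg}\le CL\sqrt{dT}$.

### 4.3 Regret Lower Bounds

**Theorem 3 (Minimax lower bounds).** Let $T\ge Cd^4$. For every policy, each of the following holds on some instance.

1. If $N\ge Cd2^d\log T$, then $\overline{\mathrm{Reg}}\ge c(d\sqrt{T/H}+s\sqrt T)$.
2. If $N\ge Cd\log(dT)$, then $\overline{\mathrm{Reg}}\ge c\sqrt{T\min\{d,\,s+sd/H\}}$.
3. Under the condition of part 1, $\mathrm{Reg}\ge c(d\sqrt{T/H}+\sqrt{sdT})$. Under that of part 2, $\mathrm{Reg}\ge c\sqrt{dT}$.

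**Theorem 4 (Cost of pooling).** Let $T\ge CHd^4$. For every pooling policy, both bounds in part 3 of Theorem 3 hold with $\overline{\mathrm{Reg}}$ in place of $\mathrm{Reg}$.

Both theorems remain true if all $T$ periods of source data are supplied in advance. For $T\ge Cd^{10}$ the additive term in Theorem 2 affects only logarithms, which gives the table in Section 1.

### 4.4 Structural Implications

**Source labels can be worth a factor $\sqrt d$.** Take $s=1$, $H=d^2$, $T\asymp d^{10}$ and $N\asymp d\log d$, with large enough constants. Rate (1) is then $\sqrt T$, and DGT attains it for a typical target up to logarithms. Every pooling policy has an instance with typical regret at least $c\sqrt{dT}$.

**Rate (1) is not a worst-case rate.** With the same parameters, every policy has worst-case regret at least $c\sqrt{dT}$. CCZ's analysis takes the target's information matrix to grow linearly, at a dimension-free rate, in every direction. But the seller observes purchases only for the products she selects. In our instances such growth would force linear regret.

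**Partial detection suffices.** In Theorem 2(1), missed shifts add order $ds/\sqrt H$ to $\overline{\mathrm{Reg}}^{\,2}/T$. This is the geometric mean of $s^2$ and $d^2/H$, the two costs that remain even when $\mathcal S_*$ is known. It therefore never dominates.

**The common support matters.** Suppose each market may deviate from a shared vector on its own $s$ coordinates. Then the lower bound $c\sqrt{sdT}$ for large catalogs applies to the typical regret of every policy (Appendix C.3).

## 5 Proof of Main Results

### 5.1 Key Lemmas for the Upper Bounds

The first lemma says that a coefficient either varies little across markets or has its variation noticed for all but a few choices of target. It uses the leave-one-out symmetry familiar from conformal prediction (Vovk et al. 2005).

**Lemma 1 (Leave-one-out dichotomy).** Let $a_0,\dots,a_H$ be real and $t>0$. Let $\bar a_{-i}$ and $\sigma_{-i}^2$ be the mean and variance of the $H$ numbers other than $a_i$, and put $\Delta_i=a_i-\bar a_{-i}$. Then either $\frac1{H+1}\sum_i\Delta_i^2\le8t$, or at most $8$ indices satisfy $\sigma_{-i}^2\le t$.

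*Proof.* Let $\bar a$ be the overall mean and $V=\sum_i(a_i-\bar a)^2$. Then $\Delta_i=\frac{H+1}H(a_i-\bar a)$, so $\sum_i\Delta_i^2\le4V$. If $V\le2Ht$, the first alternative holds. Otherwise, the identity $V=H\sigma_{-i}^2+\frac H{H+1}\Delta_i^2$ shows that $\sigma_{-i}^2\le t$ forces $\Delta_i^2\ge V/2$. This can happen for at most $8$ indices. ∎

The second lemma turns prediction error into regret. Its probabilities and expectations may include the random labeling.

**Lemma 2 (From prediction to regret).** Suppose that for each episode $m\ge1$ there are random variables $\alpha,\beta,\zeta\ge0$ with

$$\rho\,\mathbb E\alpha+d\,\mathbb E\beta\le CL\Gamma^2,\qquad \mathbb E\zeta\le CL\Gamma/\sqrt n .$$

Suppose also that, with probability at least $1-C/T$, the episode's predictor satisfies

$$|\hat v(z)-\langle z,\nu^{(0)}\rangle|\le\sqrt\alpha\,\|z\|_{A^{-1}}+\sqrt\beta\,\|z\|_{B^{-1}}+\zeta \tag{3}$$

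for all products and prices in an independent catalog. Then the rule of Section 3.2 has expected regret at most $CL\Gamma\sqrt T+Cd^5L^3$.

### 5.2 Key Lemma for the Lower Bounds

Fix positive integers $k,M$ with $kM\le d-2$. Split the first $kM$ coordinates of $y\in\mathbb R^{d-2}$ into $k$ blocks of size $M$. A product is equally likely to be of either of two kinds.

- A *regular* product has $x=(1,1,y)$. In each block, $y$ has one entry $\pm1$ with independent uniform position and sign. All other entries vanish.
- A *probe* has $x=(1,-1,y)$ with $y$ uniform on $\{\pm1\}^{d-2}$.

For $\delta\in\mathbb R^{d-2}$ with $\|\delta\|_1\le\frac14$, *market $\delta$* has $\theta=(0,\frac12,\delta)$ and $\gamma=(\frac12,0,\dots,0)$. The matrix $\mathbb E\,xx^\top$ is diagonal with entries in $[\frac12,1]$, and Assumptions 2 and 3 hold. Probes are informative about every coordinate of $\delta$, but they earn less than regular products. We require

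$$N\ge K\big\lceil2(2M)^k\log\big(K(2M)^kT\big)\big\rceil. \tag{4}$$

Let $\mathcal D$ be the set of vectors $\delta$ with one entry $\pm\epsilon$ in each block and zeros elsewhere. Write $\delta^{-g}$ for $\delta$ with block $g$ set to zero.

**Lemma 3 (Hard family).** Assume (4), $T\ge d^3$ and $\epsilon^2\le M/(64KT)$. When the target is market $\delta$, let the seller receive in advance independent side data with law $\mathbb Q_\delta$. Suppose $\mathrm{KL}(\mathbb Q_{\delta^{-g}}\|\mathbb Q_\delta)\le1/128$ for all $\delta\in\mathcal D$ and all $g$. Then the regret of every policy, averaged over $\mathcal D$, is at least $ck\epsilon T-C$.

To prove Theorem 4, we arrange the sources in pairs with shifts $\delta$ and $-\delta$. Once the labels are removed, the two shifts cancel to first order and Lemma 3 applies.

## 6 Conclusion and Future Directions

Over long horizons and with randomized sources, the rate stated by CCZ is the best catalog-independent guarantee for a typical target. In general it is out of reach for a worst-case target, and for any policy that pools the sources.

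Three questions remain open. The lower bound for polynomial catalogs holds for all $s\le d-2$, but we match it only for $s\le d^{1/4}$. Our additive term $d^5L^3$ is not optimized, so short horizons are unresolved. Finally, DGT uses best-subset selection and a nonconvex action search, and we do not know whether its rates can be attained in polynomial time.

## Appendix A Proof of Theorem 1

A random vector $\xi$ is *$\Sigma$-sub-Gaussian* if $\mathbb Ee^{\langle u,\xi\rangle}\le e^{u^\top\Sigma u/2}$ for all $u$. "With high probability" (whp) means outside an event of probability $e^{-10L}$. Each episode uses $O(d^2)$ such statements, so they hold together with probability at least $1-C/T$. We repeatedly use the fact that $0\preceq V\preceq A$ implies $VA^{-1}V\preceq V$.

### A.1 Linearizing the MLEs

The following expansion is of the type used by Li, Lu and Zhou (2017) and Oh and Iyengar (2021).

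**Lemma 4.** Consider independent purchases under a fixed design with Gram matrix $G$, and suppose $\mu:=\lambda_{\min}(G)\ge Cd^2L$. Then the MLE equals $\nu+\xi+e$, where $\xi$ is $CG^{-1}$-sub-Gaussian and whp $\|e\|_G^2\le Cd^3L^2/\mu$.

*Proof.* Let $g$ be the score and $W$ the Fisher information at $\nu$. Write $q_0$ for the no-purchase probability and $w_i=\langle u,z_i\rangle$. One period contributes to $u^\top Wu$ the variance

$$\sum_iq_iw_i^2-\Big(\sum_iq_iw_i\Big)^2\in\Big[q_0\sum_iq_iw_i^2,\ \sum_iw_i^2\Big].$$

Hence $cG\preceq W\preceq G$. By Hoeffding's lemma $g$ is $G$-sub-Gaussian, so $\xi=W^{-1}g$ is $CG^{-1}$-sub-Gaussian. A union bound over the coordinates of $W^{1/2}\xi$ gives $\|\xi\|_W\le D/4$ whp, where $D=C\sqrt{dL}$.

A parameter change $u$ with $\|u\|_W\le D$ moves every utility by at most $\eta=Cd\sqrt{L/\mu}\le\frac14$. Each choice probability, and hence each variance above, changes by a factor in $[e^{-2\eta},e^{2\eta}]$. On the sphere $\|u\|_W=D$, the negative log-likelihood therefore exceeds its value at $\nu$ by at least $-D^2/4+e^{-1/2}D^2/2>0$. By convexity the MLE is $\nu+u$ for some $u$ inside this sphere.

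The first-order condition reads $\overline Wu=g$, where $\overline W$ is the Hessian averaged along the segment. Thus $e=u-\xi=W^{-1}(W-\overline W)u$, and $\|e\|_W\le C\eta D$. ∎

The uniform action has $\mathbb E\sum_iz_iz_i^\top\succeq cI$ and $\sum_i\|z_i\|_2^2\le Cd$. We use the matrix Chernoff bound (Tropp 2012): if independent positive semidefinite $2d\times2d$ matrices have norm at most $b$, and their sum has mean at least $\mu I$, then the sum is at least $\mu I/2$ except with probability $2de^{-\mu/(8b)}$.

So whp the target has $G\succeq cn_0I$, and each source Gram matrix used in the episode is at least $cnI$. Given the designs in an episode, its purchases are independent. For large $C_0$, Lemma 4 gives the following whp.

- For the target, $G\preceq B\preceq2G$ and $\tilde\nu=\nu^{(0)}+\xi+e$. Here $\xi$ is $CB^{-1}$-sub-Gaussian and $\|e\|_B^2\le d^{-2}$.
- Each source MLE has a $(C/n)I$-sub-Gaussian linear term. Its remainder has squared Euclidean norm at most $1/(nd^2)\le1/(nH)$.

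Let $\bar\nu$ be the mean source parameter. Averaging over sources gives

$$\hat\nu^{\rm ag}=\bar\nu+\bar\xi+\bar e,\qquad \bar\xi\text{ is }\tfrac{C}{nH}I\text{-sub-Gaussian},\qquad\|\bar e\|_2^2\le\tfrac1{nH}. \tag{5}$$

In particular, $n\|\bar\xi+\bar e\|_2^2\le CLd/H$ whp.

### A.2 The Flagged Set

The threshold $\tau$ reflects the usual $\sqrt H$ gain in detecting a group of $H$ coefficients (see Lounici et al. 2011).

Fix $j$, and let $P$ be the centering projection on $\mathbb R^H$. Let $a=P(\nu_j^{(h)})_{h\ge1}$, so that $\sigma_j^2=\|a\|_2^2/H$ is the variance of coefficient $j$ across sources. Collect the $j$th coordinates of the linear terms and remainders for the two halves into vectors $\xi',\xi'',e',e''\in\mathbb R^H$. Then

$$HZ_j=\langle a+P\xi'+Pe',\ a+P\xi''+Pe''\rangle .$$

The entries of $\xi'$ and $\xi''$ are independent given the designs. Hence whp:

- $|\langle a,\xi'\rangle|$ and $|\langle a,\xi''\rangle|$ are at most $C\|a\|_2\sqrt{L/n}$;
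- $\|\xi'\|_2$ and $\|\xi''\|_2$ are at most $C\sqrt{HL/n}$;
- $|\langle P\xi',\xi''\rangle|\le C\|\xi'\|_2\sqrt{L/n}$.

Since $\|e'\|_2,\|e''\|_2\le n^{-1/2}$, Cauchy–Schwarz handles the other terms. We obtain

$$|Z_j-\sigma_j^2|\le C\sigma_j\sqrt{\frac L{nH}}+\frac{CL}{n\sqrt H}\le\frac{\sigma_j^2}2+\tau .$$

Consequently $\{j:Z_j>\tau\}\subseteq\mathcal S_*$, no reset occurs, and every $j$ with $\sigma_j^2>4\tau$ is flagged.

Let $\Delta=\nu^{(0)}-\bar\nu$, which is supported on $\mathcal S_*$. Apply Lemma 1 with $t=4\tau$ to each coordinate in $\mathcal S_*$. Let $F$ be the set of coordinates for which its first alternative holds; this set does not depend on the labeling. Let $J=\{j\in\mathcal S_*\setminus F:\sigma_j^2\le4\tau\}$. Whp $\Pi\Delta=\Pi\Delta_F+\Pi\Delta_J$. Averaging over labelings gives

$$n\,\mathbb E\|\Delta_F\|_2^2\le\frac{CLs}{\sqrt H},\qquad\mathbb E|J|\le\frac{8s}{H+1}. \tag{6}$$

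### A.3 The Sparse Step

Because $Q\preceq B$, the vector $Q^{1/2}\xi$ is $CI$-sub-Gaussian. The vectors with a given support of size $k$ are mapped by $Q^{1/2}$ into a subspace of dimension at most $k$. Its unit sphere has a $\frac12$-net of at most $5^k$ points. A union bound over nets, supports and $k$ shows that whp

$$|\xi^\top Qv|\le\sqrt{C'L\|v\|_0}\,\|v\|_Q\quad\text{for all }v .$$

Take any $\delta^*$, and put $u=\nu^{(0)}-\hat\nu^{\rm ag}-\delta^*$ and $v=\hat\delta-\delta^*$. Optimality of $\hat\delta$ gives

$$\begin{aligned}\|v\|_Q^2&\le2(\xi+u+e)^\top Qv+C_2L(\|\delta^*\|_0-\|\hat\delta\|_0)\\&\le\tfrac12\|v\|_Q^2+4C'L(\|\delta^*\|_0+\|\hat\delta\|_0)+4\|u+e\|_Q^2+C_2L(\|\delta^*\|_0-\|\hat\delta\|_0).\end{aligned}$$

For $C_2\ge4C'$ the terms in $\|\hat\delta\|_0$ can be dropped. The residual $r=\nu^{(0)}-\hat\nu^{\rm ag}-\hat\delta=u-v$ therefore satisfies

$$\|r\|_Q^2\le C\big(L\|\delta^*\|_0+n\|\Pi u\|_2^2+d^{-2}\big).$$

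Choose $\delta^*=\Delta$ or $\delta^*=\Delta_J$, and use (5). This gives

$$\|r\|_Q^2\le\chi:=C\min\big\{Ls,\ L|J|+n\|\Delta_F\|_2^2\big\}+CLd/H .$$

By (6), $\chi$ obeys both bounds in the theorem.

### A.4 The Ridge Step

By (2), there is $w$ with $\|w\|_B^2\le\chi$ and $n\|\Pi(r-w)\|_2^2\le\chi$. Since $\lambda\Pi w=Aw-Bw$,

$$\hat\nu-\nu^{(0)}=A^{-1}\big[B(\xi+e)-\lambda\Pi r\big]=A^{-1}\big[B(\xi+e+w)-\lambda\Pi(r-w)\big]-w. \tag{7}$$

We have $\|B(e+w)\|_{A^{-1}}\le1+\sqrt\chi$ and $\|\lambda\Pi(r-w)\|_{A^{-1}}^2\le\lambda\chi/n=d\chi/\rho$.

A union bound over the coordinates of $A^{-1/2}B\xi$ gives $\|B\xi\|_{A^{-1}}^2\le CL\operatorname{tr}(A^{-1}B)$ whp. Using $(A^{-1})_{jj}\ge1/A_{jj}$,

$$\operatorname{tr}(A^{-1}B)=2d-\lambda\sum_{j\notin\widehat{\mathcal S}}(A^{-1})_{jj}\le s+\frac{\operatorname{tr}B}\lambda\le C\rho .$$

Take the inner product of (7) with $z$. Apply Cauchy–Schwarz in the $A^{-1}$ norm to the bracket, and use $|\langle z,w\rangle|\le\sqrt\chi\|z\|_{B^{-1}}$. Since $\rho\le2d$, Theorem 1 follows. ∎

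## Appendix B Proof of Theorem 2

### B.1 Proof of Lemma 2

The proof combines an episode recursion in the style of Simchi-Levi and Xu (2022) with the design argument of Zanette et al. (2021). We may assume $T>n_0$ and run the last episode to completion, so every episode has $n\le2T$.

*Total bonus.* Since $\|z\|_2^2\le\bar d$, the number $u_t=\max_i\|z_i\|_{A_t^{-1}}^2$ for the action played is at most $1$. Also $\det A_{t+1}\ge(1+u_t)\det A_t$. The episode starts from the diagonal matrix $A^0=\bar dI+\lambda\Pi$. By Hadamard's inequality,

$$\sum_tu_t\le2\sum_j\log\Big(1+\frac{G_{jj}}{A^0_{jj}}\Big)\le2s\log(1+Kn)+\frac{2\operatorname{tr}G}\lambda\le CL\rho .$$

The same argument for $B_t$ gives $CLd$. Therefore

$$\sum_tb_t(X_t,a_t)\le CL\Gamma\sqrt n. \tag{8}$$

*One period.* Fix a catalog $X$ and omit it from the notation. Let $\mathrm{gap}(a)=\max_{a'}R(a')-R(a)$. Let $\widehat R_m$ be the revenue under the predictor produced by episode $m$, and define

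$$\mathcal E_m=\sup_a\big\{|\widehat R_m(a)-R(a)|-\tfrac14\mathrm{gap}(a)\big\}\in[0,\bar P].$$

Consider a non-uniform period $t$ of episode $m$. Let $a_t^X$ be the action that its rule would choose on $X$. Comparing the objective at $a_t^X$ and at any $a$ gives

$$\tfrac34\mathrm{gap}(a_t^X)+b_t(a)\le\tfrac54\mathrm{gap}(a)+2\mathcal E_{m-1}+b_t(a_t^X). \tag{9}$$

Let $b$ be the bonus formed from the final matrices $A,B$. Then $b\le b_t$. Averaging (9) over the non-uniform periods gives

$$b(a)\le\tfrac54\mathrm{gap}(a)+2\mathcal E_{m-1}+\bar b, \tag{10}$$

where $\bar b$ is the average of $b_t(a_t^X)$.

Now let $X$ be an independent catalog. The rule of period $t$ is independent of $X_t$, so $b_t(a_t^X)$ has the same mean as $b_t(X_t,a_t)$. There are at least $n/2$ non-uniform periods, and (8) gives $\mathbb E\bar b\le CL\Gamma/\sqrt n$.

*Recursion.* When (3) holds, the Lipschitz property of revenue and the inequality $xy\le x^2/8+2y^2$ give

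$$|\widehat R_m(a)-R(a)|\le\tfrac18b(a)+2\bar P^2\,\frac{\rho\alpha+d\beta}{\Gamma\sqrt n}+\bar P\zeta .$$

Substitute (10), note that $\frac5{32}\le\frac14$, and use $\mathcal E_m\le\bar P$ when (3) fails. This yields

$$\mathbb E\mathcal E_m\le\tfrac14\mathbb E\mathcal E_{m-1}+CL\Gamma/\sqrt n .$$

Episode lengths double, so $\mathbb E\mathcal E_m\le4^{-m}\bar P+CL\Gamma/\sqrt n$.

Finally, take $X=X_t$ and an optimal $a$ in (9). By (8), the regret of episode $m$ is at most

$$\bar Pn_0+\tfrac83n\,\mathbb E\mathcal E_{m-1}+CL\Gamma\sqrt n\le Cn_0+CL\Gamma\sqrt n .$$

Summing over the $O(L)$ episodes proves the lemma. ∎

### B.2 Completing the Proof

Replacing $H$ by $\min\{H,d^2\}$ changes each stated rate by at most a factor $2$. Given the set of markets in use, their labeling is still uniform. So assume $H\le d^2$.

*Part 1 and the first claim of part 3.* Theorem 1 gives (3) with $\alpha=C(L\rho+d\chi/\rho)$, $\beta=\chi$ and $\zeta=0$. As $\Gamma=\rho$, Lemma 2 applies provided $d\,\mathbb E\chi\le CL\rho^2$. For part 1 this follows from

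$$d\big(s/\sqrt H+d/H\big)\le\big(s+d/\sqrt H\big)^2 .$$

For part 3 it follows, for each labeling, from $d(s+d/H)\le(\sqrt{sd}+d/\sqrt H)^2$.

*Bounds on a finite catalog.* Now let $L=\log(dTN)$. As the price varies, the vector $z$ of one product stays in a two-dimensional subspace. Choose a basis of each such subspace that is orthonormal for the relevant norm, and take a union bound. Whp, for all products and prices in an independent catalog,

$$|\langle z,\xi\rangle|\le C\sqrt L\|z\|_{B^{-1}},\qquad|\langle z,A^{-1}B\xi\rangle|\le C\sqrt L\|z\|_{A^{-1}},\qquad|\langle z,\Pi\bar\xi\rangle|\le C\sqrt{\frac{Ld}{nH}}. \tag{11}$$

The current source data are independent of $\Pi$ and of the target design. Hence the third bound also holds whp for the at most $Kn$ vectors offered in the episode.

By the first bound, the predictor $\langle z,\tilde\nu\rangle$ satisfies (3) with $\alpha=\zeta=0$ and $\beta=CL$. Use it with $\widehat{\mathcal S}=\emptyset$, $\rho=s$ and $\Gamma=\sqrt d$. This policy ignores the sources, and Lemma 2 gives the second claim of part 3.

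*Part 2.* By (11), the clipping interval contains the true utility. Clipping therefore cannot increase the error, and the clipped error is at most $C\sqrt L\|z\|_{B^{-1}}$. This settles the case $\Gamma^2=d$.

Suppose $\Gamma^2=s+sd/H$. Taking $\beta=CL\mathbf 1\{J\ne\emptyset\}$ covers the labelings with $J\ne\emptyset$, and (6) gives $d\,\mathbb E\beta\le CLsd/H$.

If $J=\emptyset$, put $r=\Pi(\nu^{(0)}-\hat\nu^{\rm ag})=\Pi(\Delta_F-\bar\xi-\bar e)$. On the independent catalog and on the offered vectors,

$$|\langle z,r\rangle|\le\zeta:=C\|\Delta_F\|_1+C\sqrt{Ld/(nH)} .$$

Thus $\|r\|_B^2\le2\|r\|_G^2\le2Kn\zeta^2$. As in (7),

$$\hat\nu-\nu^{(0)}=A^{-1}B(\xi+e+r)-r,$$

so (3) holds with $\alpha=C(L+n\zeta^2)$. By (6) and $s^2\le\sqrt d$,

$$n\,\mathbb E\zeta^2\le CL\big(s^2/\sqrt H+d/H\big)\le CL(1+d/H)=CL\Gamma^2/s .$$

Lemma 2 applies with $\rho=s$. ∎

## Appendix C Proofs of Theorems 3 and 4

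### C.1 Revenue Loss and Information

Let the target be market $\delta$ of Section 5.2. Write $u_i=\langle x_i,\theta\rangle$, and let $u^*$ be its largest possible value, which a regular product attains. Define

$$\mathcal L=\sum_{t=1}^T\Big[\sum_{i\in S_t}(u^*-u_i)+K-|S_t|\Big].$$

We claim that, under (4),

$$\mathrm{Reg}\ge c\,\mathbb E\mathcal L-C. \tag{12}$$

Split the catalog into $K$ parts. By (4) and a union bound, each part contains every regular product, except with total probability $1/T$. The exceptional periods contribute at most $C$ to $\mathbb E\mathcal L$.

In any other period, an assortment $S$ earns at least $r$ exactly when $\sum_{i\in S}e^{u_i}(p_i-r)e^{-p_i/2}\ge r$. The left side is maximized by the common price $\min\{\bar P,r+2\}$. So the best revenue from $S$ is attained at a common price $p\ge\min\{\bar P,2\}$, and equals

$$\frac{pwe^{-p/2}}{1+we^{-p/2}},\qquad w=\sum_{i\in S}e^{u_i}.$$

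For fixed $p$, this expression has derivative at least $c$ in $w\in[0,Ke]$. Offering $K$ best products at the same price gains at least $c(Ke^{u^*}-w)$. This is at least a constant times the period's term in $\mathcal L$, which proves (12).

We also use the following fact. If two utility vectors differ by at most $\epsilon$ in sup norm, their choice distributions have KL divergence at most $\epsilon^2/2$. Indeed, the divergence is a second-order Taylor remainder of $\log(1+\sum_ie^{v_i})$. It equals half the variance of a variable bounded by $\epsilon$.

Below, $U$ counts all offers of probes, and $N_j$ counts offers of regular products with $y_j\ne0$.

### C.2 Proof of Lemma 3

The hypotheses give $k\epsilon\le d\epsilon\le\frac18$. Suppose block $g$ of $\delta$ has sign $\omega_g$ at position $j_g$, so that $u^*=\frac12+k\epsilon$. Let $N_{j,\omega}$ count offers of regular products with $y_j=\omega$.

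A probe or an empty slot adds at least $1$ to $\mathcal L$. A regular product adds at least $\epsilon$ for each block in which it does not match $\delta$. Hence

$$\mathcal L\ge\tfrac12U+\mathcal M,\qquad\mathcal M=\epsilon\sum_{g=1}^k(KT-N_{j_g,\omega_g}).$$

Put $\bar U=1/(64\epsilon^2)$. Modify the policy so that it offers nothing after the period in which $U$ reaches $\bar U$. The modified policy offers at most $\bar U+K$ probes. Its value of $\mathcal M$ satisfies

$$\mathcal M'\le\mathcal M+Kk\epsilon T\,\mathbf 1\{U\ge\bar U\}\le\mathcal M+U\le2\mathcal L,$$

because $Kk\epsilon T/\bar U\le kM\epsilon\le1$.

Now run the modified policy. Fix a block $g$ and the contents of the other blocks. Let $\mathbb P_0$ be the law of all observations under $\delta^{-g}$. Let $\mathbb P_{j,\omega}$ be their law when block $g$ has entry $\omega\epsilon$ at position $j$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{j,\omega})\le\frac1{128}+\frac{\epsilon^2}2\big(\mathbb E_0N_j+\bar U+K\big).$$

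Within a block, $\sum_jN_j\le KT$. The average divergence over the $2M$ pairs $(j,\omega)$ is therefore at most $4/128$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\frac18$.

The average of $\mathbb E_{j,\omega}N_{j,\omega}$ is thus at most $KT(\frac1{2M}+\frac18)\le\frac58KT$. Summing over blocks gives $\mathbb E\mathcal M'\ge\frac38Kk\epsilon T$ on average over $\mathcal D$. Now apply (12). ∎

### C.3 Proof of Theorem 3

Since $(2M)^k\le2^d$, the catalog condition in part 1 implies (4) for all $k,M$. The condition in part 2 implies (4) for $k=1$. If a prior on $(\nu^{(0)},\dots,\nu^{(H)})$ is exchangeable, then $\mathrm{Reg}$ and $\overline{\mathrm{Reg}}$ have the same prior mean.

We establish each term separately, up to an additive $-C$, and take the largest. In every case the largest is of order at least $\sqrt T$, so the condition $T\ge Cd^4$ absorbs the additive constant.

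*(a) Identical markets.* Take $(k,M)=(d-2,1)$ and $\epsilon^2=1/(64KHT)$. Let all markets equal one uniformly drawn $\delta\in\mathcal D$. The source divergence in Lemma 3 is at most $HT\epsilon^2/2\le1/128$. This gives $c\,d\sqrt{T/H}$ for both criteria.

*(b) Independent markets.* Take $\epsilon^2=M/(64KT)$, and draw the markets independently and uniformly from $\mathcal D$. The law of the source data does not depend on the target's $\delta$. Assumption 1 holds whenever $kM\le s$. The choices $(k,M)=(s,1)$ and $(1,s)$ give typical regret $cs\sqrt T$ and $c\sqrt{sT}$, respectively. With (a), this proves part 1.

If markets may have separate supports, we can instead take $(k,M)=(s,\lfloor(d-2)/s\rfloor)$. This gives the bound $c\sqrt{sdT}$ quoted in Section 4.4.

*(c) A deviating target.* Let every source be market $0$, that is, have $\delta=0$. Draw the target from $\mathcal D$ with $\epsilon^2=M/(64KT)$. The choices $(k,M)=(s,\lfloor(d-2)/s\rfloor)$ and $(1,d-2)$ give $c\sqrt{sdT}$ and $c\sqrt{dT}$. With (a), this proves part 3.

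*(d) Rare outliers.* For part 2 it remains to obtain $c\sqrt{T\min\{d,sd/H\}}$. By (b), we may assume $H\le d$. Take $(k,M)=(1,d-2)$ and set

$$s'=\min\{s,\lceil H/2\rceil\},\qquad f=\frac{s'}{H+1}\ge\tfrac14\min\{1,s/H\},\qquad\epsilon=\sqrt{\frac d{fT}}\le\frac1d .$$

An *ordinary* market has $\delta=\frac\epsilon2e_1$. An *outlier at $j$* has $\delta=\frac\epsilon2e_1+\epsilon e_j$, where $2\le j\le M$. Let the number of outliers be $s'$ or $s'-1$ with equal probability. Choose the outlying markets uniformly, and choose their coordinates independently and uniformly. This prior is exchangeable and satisfies Assumption 1.

Consider two disjoint events:

- There are $s'-1$ outliers and the target is ordinary. This has probability at least $\frac14$.
- There are $s'$ outliers and the target is one of them. This has probability $f/2$.

The source data have the same law on both events. On the second, they are independent of the target's coordinate $j$. Let $\mathbb P_0$ and $\mathbb P_j$ be the corresponding conditional laws of all observations, and put $\Lambda=\mathbb E_0\mathcal L$.

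For an ordinary target, $\mathcal L\ge U+\frac\epsilon2\sum_{j\ge2}N_j$. Also $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{\epsilon^2}2\mathbb E_0(N_j+U)$. The average divergence over $j$ is therefore at most

$$\frac{\epsilon\Lambda}{M-1}+\frac{\epsilon^2\Lambda}2\le\frac{2\epsilon\Lambda}{M-1}.$$

Either $\Lambda>(M-1)/(64\epsilon)$, or the average total variation distance is at most $\frac18$. In the second case the average of $\mathbb E_jN_j$ is at most $KT(\frac1{M-1}+\frac18)\le\frac58KT$. An outlier at $j$ has $\mathcal L\ge\frac\epsilon2(KT-N_j)$, so its average loss is then at least $\frac3{16}\epsilon KT$.

By (12), the prior mean regret is at least

$$c\min\{d/\epsilon,\ f\epsilon T\}-C=c\sqrt{fdT}-C .$$

This completes part 2. ∎

### C.4 Proof of Theorem 4

The term $d\sqrt{T/H}$ follows from (a). For the other terms, take $(k,M)$ as in (c) and $\epsilon=c_1\sqrt{M/T}$, with $c_1$ small.

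Given $\delta\in\mathcal D$, form a population with $\lfloor H/2\rfloor+1$ markets of shift $\delta$ and $\lfloor H/2\rfloor$ markets of shift $-\delta$. If $H$ is odd, add one market of shift zero. Assumption 1 holds.

Under a uniform labeling, the target has shift $\delta$ with probability at least $\frac12$. Regret is nonnegative, so it suffices to bound it on this event. The sources then form $\lfloor H/2\rfloor$ pairs $(\delta,-\delta)$, with possibly one unshifted market left over.

Give the seller, for each period and each pair, the two records in an independent random order. Give her the leftover records as well. She can simulate any pooling policy by shuffling further, so it suffices to apply Lemma 3 to these side data.

Let $\ell_\delta(r)$ be the log-likelihood ratio of a record $r$ under shift $\delta$ against shift zero. The utilities differ by at most $\eta=k\epsilon\le\frac18$. Taylor expansion gives

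$$\ell_{\pm\delta}(r)=\pm\psi(r)+O(\eta^2),\qquad|\psi(r)|\le2\eta,$$

uniformly in $r$. Relative to two unshifted records, a shuffled pair has density

$$\tfrac12\Big[e^{\ell_\delta(r_1)+\ell_{-\delta}(r_2)}+e^{\ell_{-\delta}(r_1)+\ell_\delta(r_2)}\Big]=e^{O(\eta^2)}\cosh\big(\psi(r_1)-\psi(r_2)\big)=e^{O(\eta^2)} .$$

The same holds with $\delta^{-g}$ in place of $\delta$. The two pair laws thus have likelihood ratio $1+O(\eta^2)$. Their $\chi^2$ divergence, and hence their KL divergence, is $O(\eta^4)$.

The leftover records have the same law in both cases. Summing over pairs and periods, and using $k^4M^2\le d^4$ and $T\ge Hd^4$, we get

$$\mathrm{KL}(\mathbb Q_{\delta^{-g}}\|\mathbb Q_\delta)\le CHT\eta^4=Cc_1^4\,\frac{Hk^4M^2}T\le Cc_1^4\le\frac1{128}.$$

Lemma 3 gives typical regret at least $ck\sqrt{MT}-C$ for some $\delta$. The two choices of $(k,M)$ yield $c\sqrt{sdT}$ and $c\sqrt{dT}$. ∎
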